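# Optimal variable selection in model-based clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized likelihood procedures for clustering come with risk bounds for the estimated density, but such bounds do not say which variables can be recognized as relevant. We answer this question for spherical Gaussian mixtures with bounded means and known variance, with no condition on the separation or the weights of the clusters. The relevance of a variable is the Kullback-Leibler cost of discarding it. With $n$ observations, $p$ variables of which at most $q$ are relevant, and a bounded number of clusters, the smallest detectable relevance is of order $\sqrt{q\ln(ep/q)\ln p}\,/n$. We also determine this threshold, up to constants, when the number of clusters is unrestricted and $q$ is a power of $n$. It then undergoes infinitely many phase transitions, with plateaus at $n^{-3/4},n^{-11/14},n^{-4/5},\dots$ accumulating at $n^{-5/6}$. The upper bound rests on a robust Loomis-Whitney inequality for subspaces of tensors, and the lower bound on a construction of high-dimensional distributions with prescribed cumulants.

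**Key-words:** Variable selection, Gaussian mixture clustering, Minimax threshold, Moment tensors, Loomis-Whitney inequality.

## 1 Introduction

In model-based clustering, the groups of a population are the components of a mixture distribution. When many variables are recorded, usually only a few of them differ between groups, and finding these is often as important as finding the groups. Filter methods screen the variables before clustering, whereas wrapper methods judge a variable in the light of the structure carried by the others.

Wrapper methods for Gaussian mixtures were developed by Raftery and Dean (2006), Pan and Shen (2007), Maugis *et al.* (2009) and Maugis and Michel (2011). Our starting point is the Lasso-MLE procedure of Meynet and Maugis-Rabusseau (2012), extended to regression by Devijver (2015). It selects the number of clusters and the relevant variables by a penalized criterion, and it satisfies an oracle inequality for density estimation. Its ability to find the variables is assessed by simulation. In the first example of that paper the relevant variables fade gradually into noise, and the weakest ones are missed by all the procedures compared. How relevant must a variable be before some procedure can find it?

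The minimax theory of this problem has been developed mainly for two clusters (Azizyan *et al.*, 2013; Verzelen and Arias-Castro, 2017; Jin *et al.*, 2017). For several clusters without separation, Doss *et al.* (2023) obtain the optimal rates for estimating the density and the mixing distribution. The preprint arXiv:2612.08610 studies these two estimation problems under sparsity. To our knowledge, the selection threshold was not known for general mixtures, whether or not the number of clusters is bounded.

In this paper we determine it up to constant factors in both cases. For a bounded number of clusters, it is the geometric mean of $q\ln(ep/q)/n$ and $\ln p/n$. Variables can therefore be selected well below the resolution of the oracle inequality. For an unrestricted number of clusters, $q\ln(ep/q)$ has to be replaced by

$$
q\ln(ep/q)\ \vee\ \max_{\ell\ge2}\big(q\wedge n^{1/(3\ell-2)}\big)^{\ell}.
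$$

Each order $\ell$ of interaction between the variables governs the problem in some range of $q$.

Several ingredients come from earlier work. The description of mixtures by moment tensors follows Doss *et al.* (2023). The idea of learning the span of these tensors one order at a time is due to Liu and Li (2022); see also Diakonikolas and Kane (2024). Calibrating a test conditionally on the other variables is in the spirit of Candès *et al.* (2018). The lower bounds use the second moment method (Ingster and Suslina, 2003). The two main new tools are Lemmas 3 and 5.

Section 2 presents the model and the selection problem, and Section 3 describes the procedure. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendices.

## 2 Gaussian mixture models

### 2.1 The model collection

We observe $n$ independent copies $Y_1,\dots,Y_n$ of

$$
Y=U+\xi\in\mathbb R^p,
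$$

where $\xi$ is a standard Gaussian vector independent of $U$. The variance is thus known and scaled to one. If $U$ has distribution $G$, the density of $Y$ is $s_G=G*\phi$, where $\phi$ is the standard Gaussian density in the appropriate dimension. A mixture of $K$ clusters corresponds to $G=\sum_{k\le K}\pi_k\delta_{\mu_k}$.

Following Meynet and Maugis-Rabusseau (2012), we assume $\mathbb EU=0$ and call variable $j$ *irrelevant* if $U_j=0$ almost surely. The set of the other variables is $J(G)$. We denote by $\mathcal G_K$ the set of centered distributions $G$ with at most $K$ atoms such that

$$
|J(G)|\le q\qquad\text{and}\qquad\|U\|\le R\ \text{ a.s.}
$$

In $\mathcal G_\infty$ the restriction on the atoms is dropped. Weights may be arbitrarily small and means arbitrarily close.

### 2.2 The relevance of a variable

Let $s_{G,-j}$ be the density of $Y$ without its $j$th coordinate. The *relevance* of variable $j$ is

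$$
I_j(G)=\mathrm{KL}\big(s_G,\ s_{G,-j}\otimes\phi\big).
$$

It is the minimum of $\mathrm{KL}(s_G,t)$ over the mixtures $t$ for which $j$ is irrelevant. In other words, it is the smallest bias term that a model omitting $j$ can have in the oracle inequality. It vanishes exactly when $j\notin J(G)$.

A selector $\hat J$ *succeeds at level $\rho>0$* if

$$
\{j: I_j(G)\ge\rho\}\subset\hat J\subset J(G).\tag{1}
$$

The *selection threshold* $\rho^\star_K$ is the infimum of the $\rho$ for which some selector satisfies (1) with probability at least $3/4$ under every $G\in\mathcal G_K$.

## 3 Procedures for variable selection

### 3.1 Filters and penalized likelihood

Let $v=\mathbb EU_j^2$. The $\chi^2$-divergence of the $j$th marginal from $\mathcal N(0,1)$ is $O(v^2)$, so a filter that looks at column $j$ alone needs $v\gtrsim n^{-1/2}$. Lemma 1 below shows that $I_j\asymp v$ for two equal clusters centered at $\pm(R/2,\sqrt v)$. Such filters therefore cannot go below the level $n^{-1/2}$.

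If the true model is in the collection, the oracle inequality of Meynet and Maugis-Rabusseau (2012) gives a risk of order $Kq/n$, up to logarithms. For unrestricted $K$, balancing this with the approximation error $1/K$ of Li and Barron (2000) leads to $\sqrt{q/n}$. A risk bound cannot exclude the omission of a variable whose relevance is smaller than the bound.

### 3.2 A moment subspace procedure

#### 3.2.1 Motivation

Fix $j$, and let $X$ and $Z$ be the vectors $Y$ and $U$ without their $j$th coordinate. Tensors carry the Euclidean norm, $\mathrm{Sym}^\ell$ is the space of symmetric tensors of order $\ell$, $\Pi_V$ is the orthogonal projection on $V$, and $\Pi_V^\perp=I-\Pi_V$. Put

$$
\Psi_\ell(z)=\frac{z^{\otimes\ell}}{\sqrt{\ell!}},\qquad A_\ell=\mathbb E[U_j\Psi_\ell(Z)],\qquad\Gamma_\ell=\mathbb E[\Psi_\ell(Z)\Psi_\ell(Z)^\top].
$$

The relevance is at most of order $v^2+\sum_\ell\|A_\ell\|^2$. If the filter does not detect $j$, then $v\lesssim\sqrt{\ln p/n}$. By the Cauchy-Schwarz inequality, the directions in which $\Gamma_\ell$ is below a level $\lambda$ then contribute at most of order $\lambda\sqrt{\ln p/n}$ to $\|A_\ell\|^2$. It suffices to learn the remaining directions and to test in them. Neither the clusters nor the density need to be estimated.

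#### 3.2.2 Description of the procedure

Let $H_\ell(x)=\mathbb E(x+\mathrm i\xi)^{\otimes\ell}$ be the Hermite tensor, so that $\mathbb E[H_\ell(X)\mid U]=Z^{\otimes \ell}$. The tuning parameters are two integers $k\ge2$, $\ell^\star\ge1$ and a number $\lambda>0$. Put

$$
L=\ln p,\qquad b=1/(4k),\qquad\lambda_\ell=2^{-\ell}\lambda .
$$

The following steps are carried out for each $j$.

**Step 1 (filter).** Select $j$ if $\sum_iY_{ij}^2$ exceeds the $(1-p^{-6})$-quantile of the $\chi^2_n$ distribution.

**Step 2 (subspaces).** For $\ell=1,\dots,\ell^\star$, use $n_\ell=\lfloor n2^{-\ell-1}\rfloor$ fresh observations of $X$ to build $V_\ell\subset\mathrm{Sym}^\ell$.

- *Search space.* Let $W_1=\mathbb R^{p-1}$. For $\ell\ge2$, let $W_\ell$ be spanned by the eigenvectors with eigenvalue at most $b^2$ of the quadratic form $T\mapsto\|(\Pi^\perp_{V_{\ell-1}}\otimes I)T\|^2$ on $\mathrm{Sym}^\ell$.
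- *Net.* For $\ell\ge2$, let $\mathcal N_\ell$ be a minimal $\frac14$-net of the unit sphere of $W_\ell$. Let $\mathcal N_1$ be the union of such nets over the coordinate subspaces of dimension $2q\wedge(p-1)$. Put $x_\ell=\ln|\mathcal N_\ell|+\ell+6L$.
- *Estimation.* For $T\in\mathcal N_\ell$, let $\hat\gamma(T)$ be the median of $\lceil8x_\ell\rceil$ block means of $\langle T\otimes T,H_{2\ell}(X_i)\rangle/\ell!$. Let $\hat\Gamma_\ell$ minimize $\max_{T\in\mathcal N_\ell}|\langle T,\Gamma T\rangle-\hat\gamma(T)|$ over the symmetric operators $\Gamma$ on $W_\ell$. For $\ell=1$, only matrices supported on a $q\times q$ principal block are allowed.
- *Thresholding.* Let $V_\ell$ be spanned by the eigenvectors of $\hat\Gamma_\ell$ with eigenvalue larger than $2\lambda_\ell$.

If $W_\ell=\{0\}$, or if there are too few observations to form the blocks, set $V_\ell=\{0\}$.

**Step 3 (test).** Let $F(x)=\big(\Pi_{V_\ell}H_\ell(x)/\sqrt{\ell!}\big)_{\ell\le\ell^\star}$ and $\kappa_{ii'}=\langle F(X_i),F(X_{i'})\rangle$. From the observations not used in Step 2, form $B=\lceil9L\rceil$ blocks of size $n'=\lfloor n/(2B)\rfloor$. A block votes for $j$ if, summing within the block,

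$$
\sum_{i\ne i'}Y_{ij}Y_{i'j}\kappa_{ii'}>4\Big(2\sum_{i\ne i'}\kappa_{ii'}^2\Big)^{1/2}.\tag{2}
$$

Select $j$ if more than half of the blocks vote for it.

## 4 The selection threshold

Throughout, we assume that $2\le q\le p/2$ and

$$
D_1:=q\ln(ep/q)\le n .
$$

Note that $L\le D_1$.

### 4.1 A bounded number of clusters

**Theorem 1.** *Let $2\le K<\infty$. There are positive constants $c,C,C_0$, depending only on $K$ and $R$, such that*

$$
c\,\frac{\sqrt{D_1\ln p}}{n}\le\rho_K^\star\le C\,\frac{\sqrt{D_1\ln p}}{n}.
$$

*With $k=2$, $\ell^\star=K-1$ and $\lambda=C_0\sqrt{D_1/n}$, the procedure succeeds at the upper level with probability at least $1-p^{-4}$.*

### 4.2 An unrestricted number of clusters

Define

$$
d_\ell=n^{1/(3\ell-2)},\qquad D_\infty=D_1\vee\max_{\ell\ge2}(q\wedge d_\ell)^\ell .
$$

**Theorem 2.** *Let $k\ge2$ be an integer such that $\ln p\le d_k\le q$. There are positive constants $c,C,C_0$, depending only on $k$ and $R$, such that*

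$$
c\,\frac{\sqrt{D_\infty\ln p}}{n}\le\rho_\infty^\star\le C\,\frac{\sqrt{D_\infty\ln p}}{n}.
$$

*With this $k$, $\ell^\star=\lceil\ln n/\sqrt{\ln\ln n}\,\rceil$ and $\lambda=C_0\sqrt{D_\infty/n}$, the procedure succeeds at the upper level with probability at least $1-p^{-4}$.*

*The lower bound already holds over the finite mixtures in $\mathcal G_\infty$. If $D_\infty>D_1$ and $n\ge n_0(k,R)$, it also holds for exact recovery: no selector achieves $\hat J=J(G)$ with probability $3/4$ for all $G\in\mathcal G_\infty$ such that $\min_{j\in J(G)}I_j(G)\ge c\sqrt{D_\infty\ln p}/n$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

Suppose that $q=n^\gamma$ with $0<\gamma<1$ and that $p$ is polynomial in $n$. Theorem 2 then applies for large $n$ with a fixed $k$, and gives $\rho^\star_\infty=n^{-e(\gamma)}$ up to logarithms, with the exponents of Table 1.

| Range of $\gamma$ | Dominant order $\ell$ | $e(\gamma)$ |
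|---|---|---|
| $[1/2,\,1)$ | 1 | $1-\gamma/2$ |
| $[1/4,\,1/2]$ | 2 | $3/4$ |
| $[3/14,\,1/4]$ | 2 | $1-\gamma$ |
| $[1/7,\,3/14]$ | 3 | $11/14$ |
| $[2/15,\,1/7]$ | 3 | $1-3\gamma/2$ |
| $[1/10,\,2/15]$ | 4 | $4/5$ |
| $\gamma\to0$ | $\to\infty$ | $\to5/6$ |

Table 1: Exponent of the selection threshold for an unrestricted number of clusters. For bounded $K$ the exponent is $1-\gamma/2$ throughout. For marginal filters it is $1/2$.

Thus the joint distribution improves on marginal filters by a power of $n$ for every $\gamma<1$, whatever the number of clusters. When $q\ge\sqrt n$, a bound on the number of clusters does not change the order of the threshold. When $n^{1/4}\le q\le\sqrt n/\ln(ep)$, the threshold is of order $n^{-3/4}\sqrt{\ln p}$ and does not depend on $q$.

The protection against false selections holds for every tuning and every mixing distribution (Appendix B.1). One may therefore take the union of the sets selected with up to $p^2$ tunings, and keep a success probability of at least $1-1/p$. In particular, $q$ need not be known.

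## 5 Discussion

We have identified, up to constants, how much a variable must contribute to a Gaussian mixture in order to be selected. The threshold is much smaller than the risk bounds on which penalized criteria are built, because selection only requires the leading eigenspaces of the moment operators $\Gamma_\ell$.

The results have three limitations. The variance is known. The constants depend exponentially on $R^2$, so that, as in Doss *et al.* (2023), the theory addresses overlapping clusters. Finally, the procedure does not run in polynomial time. Computational barriers are expected already for two clusters (Brennan and Bresler, 2019; Löffler *et al.*, 2022). We do not know whether a penalized likelihood criterion attains these thresholds, nor how they interpolate when $K$ grows with $n$.

## A Moment tensors

In the Appendices, $c$ and $C$ may change from line to line. They depend only on $R$ and on $K$ or $k$, and never on $C_0$ unless this is stated.

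### A.1 Relevance and moments

Let $\Psi(u)=(\Psi_\ell(u))_{\ell\ge0}$, and write $\Psi(\nu)=\int\Psi\,d\nu$ for a compactly supported signed measure $\nu$. Both $\langle\Psi(u),\Psi(u')\rangle$ and $\int\phi(y-u)\phi(y-u')/\phi(y)\,dy$ equal $e^{\langle u,u'\rangle}$. Together with Jensen's inequality, this gives

$$
\int\frac{(\nu*\phi)^2}{\phi}=\|\Psi(\nu)\|^2,\qquad s_G\ge e^{-R^2/2}\phi\tag{3}
$$

for any centered $G$ on the ball of radius $R$.

We have $H_\ell(z+\xi)=\sum_a\binom\ell a\mathrm{Sym}\big(z^{\otimes(\ell-a)}\otimes H_a(\xi)\big)$, where $\mathrm{Sym}$ is symmetrization. By orthogonality of the Hermite polynomials, for $\|z\|\le R$ and any tensor $T$,

$$
\mathbb E\langle T,H_\ell(z+\xi)\rangle^2\le\|T\|^2\sum_a\binom\ell a^2a!\,R^{2(\ell-a)}\le2^\ell\,\ell!\,e^{R^2}\|T\|^2.\tag{4}
$$

**Lemma 1.** *For $G\in\mathcal G_\infty$ and each $\ell\ge1$,*

$$
c\,2^{-\ell}\|A_\ell\|^2\le I_j\le C\Big(v^2+\sum_{i\ge1}\|A_i\|^2\Big)\le C'v .
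$$

*Proof.* Let $U'$ be an independent copy of $U$. We bound the Kullback-Leibler divergence by the $\chi^2$-divergence and use (3):

$$
I_j\le e^{R^2/2}\,\mathbb E\big[(e^{U_jU_j'}-1)e^{\langle Z,Z'\rangle}\big].
$$

Now $e^x-1\le x+x^2e^{|x|}$, $\ \mathbb E[U_jU_j'e^{\langle Z,Z'\rangle}]=\sum_i\|A_i\|^2$ and $A_0=0$. This gives the second inequality. The third follows from $\|A_i\|^2\le vR^{2i}/i!$.

For the first, let $f(y)=y_j\langle T,H_\ell(y_{-j})\rangle/\sqrt{\ell!}$, where $T$ is a unit tensor along $A_\ell$. Its mean is $\|A_\ell\|$ under $s=s_G$ and zero under $t=s_{G,-j}\otimes\phi$. Hence

$$
\|A_\ell\|^2\le\int(\sqrt s-\sqrt t)^2\cdot2\int f^2(s+t)\le I_j\cdot C2^\ell
$$

by (4). □

**Lemma 2.** *If $G$ has at most $K$ atoms, then $\sum_{\ell\ge1}\|A_\ell\|^2\le C\sum_{\ell=1}^{K-1}\|A_\ell\|^2$.*

*Proof.* Let $z_1,\dots,z_K$ list the values of $Z$, and put $M_\ell=\mathbb E[U_jZ^{\otimes\ell}]$. For $\ell\ge K$, the tensor $(Z-z_1)\otimes\cdots\otimes(Z-z_K)\otimes Z^{\otimes(\ell-K)}$ is zero. Multiplying by $U_j$, expanding and taking expectations gives

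$$
\|M_\ell\|\le\sum_{a=1}^K\binom KaR^a\|M_{\ell-a}\|.
$$

With $\theta=1+2KR$ we have $(1+R/\theta)^K-1\le1$. By induction, $\|M_\ell\|\le\theta^\ell\max_{i<K}\|M_i\|$ for all $\ell$. Square, divide by $\ell!$ and sum. □

### A.2 A robust Loomis-Whitney inequality

Loomis and Whitney (1949) showed that a set of $\ell$-tuples whose projections on $\ell-1$ coordinates all have at most $m$ elements has at most $m^{\ell/(\ell-1)}$ elements. We need a version for subspaces, with approximate containment. The proof imitates the usual proof of the entropy inequality of Han (1978), with a partial trace argument in place of submodularity.

**Lemma 3.** *Let $2\le h\le\ell$ and $0<b<1/(2h)$. Let $V$ be an $m$-dimensional space of tensors of order $\ell-1$. Let $W\subset\mathrm{Sym}^\ell$ be a subspace such that $\|(\Pi_V^\perp\otimes I)T\|\le b\|T\|$ for all $T\in W$. Then*

$$
\dim W\le(m/b^4)^{h/(h-1)}.
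$$

*Proof.* We may assume $N=\dim W\ge1$, which forces $m\ge1$. Call the $\ell$ tensor factors *legs*. An operator on some of the legs is extended by the identity on the others, but its rank is counted on its own legs. Norms and inner products of operators are Hilbert-Schmidt ones, on all the legs.

Put $\psi=\Pi_W/\sqrt N$ and $\tau=b^4N/m$. Let $Q_i$ be $\Pi_V$ acting on the legs other than $i$. Since the elements of $W$ are symmetric, $\|(I-Q_i)\psi\|\le b$ for every $i$.

We construct, for $0\le i\le h$, an orthogonal projection $P_i$ on the legs $i+1,\dots,\ell$ such that

$$
\operatorname{rank}P_i\le N\tau^{-i},\qquad\|(I-P_i)\psi\|\le2ib.\tag{5}
$$

For $i=\ell$, the underlying space is $\mathbb R$. Take $P_0=\Pi_W$. Given $P=P_{i-1}$, let $\sigma$ be its partial trace over leg $i$. Let $P_i$ be the spectral projection of $\sigma$ on $(\tau,\infty)$. The rank bound holds because $\operatorname{tr}\sigma=\operatorname{rank}P$.

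Put $\Lambda=I-P_i$ and $Q=Q_i$, and let $\sigma'$ be the partial trace of $Q$ over the legs $1,\dots,i-1$. The operator $P$ does not act on these legs, and $\Lambda Q\Lambda$ does not act on leg $i$. Therefore

$$
\|P\Lambda Q\|^2=\operatorname{tr}(P\Lambda Q\Lambda)=\operatorname{tr}(\Lambda\sigma\Lambda\,\sigma')\le\tau\operatorname{tr}\sigma'=\tau m .
$$

It follows that

$$
|\langle P\psi,\Lambda Q\psi\rangle|=|\operatorname{tr}(\psi^2P\Lambda Q)|\le\sqrt{\tau m/N}=b^2 .
$$

Let $x=\|\Lambda\psi\|$ and $a=\|(I-P)\psi\|$. Substituting $P\psi=\psi-(I-P)\psi$ and $Q\psi=\psi-(I-Q)\psi$ yields

$$
x^2\le b^2+(a+b)x+ab .
$$

This implies $x\le a+2b$, which proves (5).

Since $\|\psi\|=1>2hb$, the projection $P_h$ is nonzero. Thus $1\le N\tau^{-h}=N^{1-h}(m/b^4)^h$. □

## B Proof of the upper bounds

Write $D=D_1$ for Theorem 1 and $D=D_\infty$ for Theorem 2. In the second case we may assume $n$ large when proving detection. Indeed $I_j\le C$, so for bounded $n$ no variable reaches the stated level once its constant is large enough.

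### B.1 Irrelevant variables

If $j$ is irrelevant, the $Y_{ij}$ are standard Gaussian and independent of the $X_i$. Given the $X_i$, the left side of (2) is centered with variance $2\sum\kappa_{ii'}^2$. The blocks therefore vote independently, each with probability at most $1/16$. A majority has probability at most $2^B16^{-B/2}=2^{-B}\le p^{-6}$. Including Step 1, variable $j$ is selected with probability at most $2p^{-6}$.

### B.2 Control of the subspaces

Assume $\lambda<1$, and put $m_\ell=\dim V_\ell$. Call stage $\ell$ *accurate* if $W_\ell=\{0\}$, or if $\hat\Gamma_\ell$ is within $\lambda_\ell$, in operator norm, of the compression of $\Gamma_\ell$ to $W_\ell$.

At an accurate stage, a unit tensor $T$ satisfies $\langle T,\Gamma_\ell T\rangle>\lambda_\ell$ if $T\in V_\ell$, and $\langle T,\Gamma_\ell T\rangle\le3\lambda_\ell$ if $T\in W_\ell\cap V_\ell^\perp$. Since $\operatorname{tr}\Gamma_\ell\le R^{2\ell}/\ell!$, the first property gives

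$$
m_\ell\le\operatorname{rank}\Gamma_\ell\ \wedge\ \frac{(2R^2)^\ell}{\ell!\,\lambda}.\tag{6}
$$

**Claim.** *If $C_0$ is large enough, all stages are accurate with probability at least $1-p^{-6}$.*

*Proof.* We use the median-of-means inequality (Lugosi and Mendelson, 2019). For $x\ge1$ and $n_\ell\ge16x$ independent copies of a variable with variance $\varsigma^2$, the median of $\lceil8x\rceil$ block means is within $C\varsigma\sqrt{x/n_\ell}$ of the mean with probability at least $1-e^{-x}$.

Condition on the earlier stages. For a unit $T$, the variable $\langle T\otimes T,H_{2\ell}(X)\rangle/\ell!$ has mean $\langle T,\Gamma_\ell T\rangle$. By (4), its second moment is at most $16^\ell e^{R^2}$. The norm of a symmetric operator is at most twice the maximum modulus of its quadratic form on a $\frac14$-net. For $\ell=1$, the difference $\hat\Gamma_1-\Gamma_1$ is supported on at most $2q$ coordinates. A union bound over $\mathcal N_\ell$ thus shows that stage $\ell$ is accurate with conditional probability at least $1-e^{-\ell}p^{-6}$, provided that

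$$
C\,128^\ell x_\ell\le n\lambda^2=C_0^2D .
$$

Since $\lambda<1$, this condition also ensures $n_\ell\ge16x_\ell$. It remains to check that, for $C_0\ge1$,

$$
128^\ell x_\ell\le CD\tag{7}
$$

whenever the earlier stages are accurate. We have $x_1\le CD_1$, and $x_\ell\le C(\dim W_\ell+\ell+L)$ for $\ell\ge2$. Lemma 3 applies to $W_\ell$ with $h=\ell\wedge k$.

In Theorem 1, $\ell<K$ and $m_{\ell-1}\le K$ by (6). Hence $\dim W_\ell\le C$, and (7) holds.

In Theorem 2, $128^{\ell^\star}=n^{o(1)}$ and $L\le d_k$. Hence $128^\ell(\ell+L)\le d_k^2\le D_\infty$ for large $n$. To bound $\dim W_\ell$, observe that if $q\ge d_h$ then $\lambda\ge\sqrt{d_h^h/n}=d_h^{1-h}$, so that

$$
\lambda^{-h/(h-1)}\le d_h^h\le D_\infty.\tag{8}
$$

There are three cases.

- If $\ell\le k$ and $q\le d_\ell$, we start from $m_1\le q$ and apply Lemma 3 repeatedly, using $m_i\le\dim W_i$. This gives $\dim W_\ell\le Cq^\ell\le CD_\infty$.
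- If $\ell\le k$ and $q>d_\ell$, then Lemma 3, (6) and (8) give $\dim W_\ell\le C\lambda^{-\ell/(\ell-1)}\le CD_\infty$.
- If $\ell>k$, the same three facts with $h=k$ give
$$
\dim W_\ell\le C\Big(\frac{(2R^2)^{\ell-1}}{(\ell-1)!}\Big)^{k/(k-1)}D_\infty\le C\,128^{-\ell}D_\infty .
$$

This proves (7). □

Suppose now that all stages are accurate. Define

$$
r_\ell=\sup\big\{\|\Pi_{V_\ell}^\perp\mathbb E[g\Psi_\ell(Z)]\|^2:\ g=g(U),\ \mathbb Eg^2\le1\big\}.
$$

Let $A=\mathbb E[g\Psi_\ell(Z)]$ with $\mathbb Eg^2\le1$. Since $\langle T,A\rangle^2\le\langle T,\Gamma_\ell T\rangle$, the component of $A$ in $W_\ell\cap V_\ell^\perp$ has squared norm at most $3\lambda_\ell$. In particular $r_1\le3\lambda_1$. For $\ell\ge2$, the definition of $W_\ell$ gives

$$
b^2\|\Pi_{W_\ell}^\perp A\|^2\le\|(\Pi^\perp_{V_{\ell-1}}\otimes I)A\|^2=\frac1\ell\sum_a\big\|\Pi^\perp_{V_{\ell-1}}\mathbb E[gZ_a\Psi_{\ell-1}(Z)]\big\|^2\le\frac{R^2}{\ell}\,r_{\ell-1},
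$$

because $\sum_a\mathbb E[g^2Z_a^2]\le R^2$. Hence $r_\ell\le\frac{R^2}{b^2\ell}r_{\ell-1}+3\lambda_\ell$. Iterating and summing,

$$
\sum_{\ell\le\ell^\star}r_\ell\le3e^{R^2/b^2}\lambda.\tag{9}
$$

### B.3 Relevant variables

The variables $Y_{ij}^2$ have mean $1+v$ and are sub-exponential with a constant depending on $R$. The quantile in Step 1 is at most $n+C\sqrt{nL}$. By Bernstein's inequality, Step 1 selects $j$ with probability at least $1-p^{-6}$ if $v\ge C_1\sqrt{L/n}$, for a suitable $C_1$. Since $I_j\le Cv$, this settles the case $\lambda\ge1$.

Assume then that $\lambda<1$ and $v<C_1\sqrt{L/n}$. For large $C_0$ we have $n'\ge2\vee cn/L$. Condition on Step 2, with all stages accurate, and put

$$
\mu=\mathbb E[Y_jF(X)]=(\Pi_{V_\ell}A_\ell)_{\ell\le\ell^\star},\qquad\omega=(\mathbb E\kappa_{ii'}^2)^{1/2}\quad(i\neq i').
$$

The number $\omega$ is the Frobenius norm of $\Sigma=\mathbb E[FF^\top]$. By (4), the $\ell$th diagonal block of $\Sigma$ has operator norm at most $2^\ell e^{R^2}$. Minkowski's inequality applied to $\kappa_{ii'}$ gives $\omega\le e^{R^2}\sum_\ell2^\ell\sqrt{m_\ell}$.

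By (6), $\omega\le C$ in Theorem 1 and $\omega\le C\lambda^{-1/2}$ in Theorem 2. We have $n\lambda^2\ge L$ in both cases, and $n\lambda^3\ge nd_k^{3-3k}=d_k\ge L$ in the second. In both cases, therefore,

$$
(1+\omega)L/n\le C\lambda\sqrt{L/n}.\tag{10}
$$

Since $\mathbb E[Y_j^2FF^\top]\preceq(1+R^2)\Sigma$, the left side of (2) has mean $n'(n'-1)\|\mu\|^2$ and variance at most $C(n'^3\omega\|\mu\|^2+n'^2\omega^2)$. The right side has mean at most $Cn'\omega$. Suppose that

$$
\|\mu\|^2\ge C_2(1+\omega)L/n\tag{11}
$$

with $C_2$ large. By the Chebyshev and Markov inequalities, each block votes for $j$ with probability at least $15/16$. Then $j$ is selected with probability at least $1-p^{-6}$.

If (11) fails, then (9) and (10) give

$$
\sum_{\ell\le\ell^\star}\|A_\ell\|^2\le\|\mu\|^2+v\sum_{\ell\le\ell^\star}r_\ell\le C\lambda\sqrt{L/n}.
$$

The orders $\ell>\ell^\star$ are controlled by Lemma 2 in Theorem 1. In Theorem 2 they contribute at most $v\sum_{\ell>\ell^\star}R^{2\ell}/\ell!\le v/n$ for large $n$. Lemma 1 then gives

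$$
I_j\le C\lambda\sqrt{L/n}=CC_0\sqrt{DL}/n .
$$

Any variable of larger relevance is thus missed with probability at most $2p^{-6}$. With Appendix B.1, a union bound over $j$ gives a failure probability of at most $2p^{-5}\le p^{-4}$. □

## C Proof of the lower bounds

We place a hidden structure on the first $p_1=\lfloor p/2\rfloor$ variables and attach one more variable to it. The marginal signal of that variable is too weak to be seen, and the structure that would reveal it cannot be learned.

### C.1 A second moment bound

Let $\mathcal T=-\mathcal T$ be a finite set of unit vectors in a Euclidean space, and let $T,T'$ be independent and uniform on $\mathcal T$. Let $G_0$ and $(G_T)_{T\in\mathcal T}$ be distributions on the ball of radius $R/2$ of $\mathbb R^{p_1}$, with $G_0$ centered. For $j>p_1$, let $e_j$ be the corresponding basis vector, and define

$$
G^a_{T,j}=\tfrac12\big(G_T\otimes\delta_{ae_j}+G_{-T}\otimes\delta_{-ae_j}\big).
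$$

**Lemma 4.** *For every $\beta\ge e^{R^2}$ there is $c_1=c_1(\beta,R)\in(0,(1\wedge R^2)/4]$ with the following property. Suppose that, for some $0<N\le n$ and $0<\lambda\le c_1\sqrt{N/n}$:*

1. *$\mathbb E\exp(N\langle T,T'\rangle^2)\le\beta$;*
2. *$\Psi(G_T)=\Psi(G_0)+\sum_{i\ge1}S_iT^{\otimes i}+\varepsilon_T$, where the $S_i$ are linear maps with $\|S_i\|_{\rm op}\le\beta\lambda^{i/2}$, and $\|\varepsilon_T\|^2\le c_1/n$.*

*Put $a^2=c_1\sqrt{L/n}$. Then no selector both avoids $\{p_1+1,\dots,p\}$ with probability at least $3/4$ under every $G^0_{T,j}$, and contains $j$ with probability at least $3/4$ under every $G^a_{T,j}$.*

*Proof.* Let $\theta=(T,j)$ be uniform, and let $s_\theta$ be the density of $Y$ under $G^a_{T,j}$. Put $t=(G_0\otimes\delta_0)*\phi$ and

$$
\mathcal K(\theta,\theta')=\int\frac{(s_\theta-t)(s_{\theta'}-t)}t .
$$

The $\chi^2$-divergence of $\mathbb E_\theta s_\theta^{\otimes n}$ from $t^{\otimes n}$ satisfies $1+\chi^2=\mathbb E(1+\mathcal K(\theta,\theta'))^n$.

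Let $w_\theta=(\sqrt\lambda\,T,ae_j)$, so that $\|w_\theta\|^2\le1/2$. We may identify $\Psi(u_1,u_2)$ with $\Psi(u_1)\otimes\Psi(u_2)$, since the inner products agree. In the expansion of $\Psi(G^a_{T,j})$ given by condition 2, the terms of odd total degree in $w_\theta$ cancel. There are $2h+1$ terms of total degree $2h$, each a linear image of one block of $w_\theta^{\otimes2h}$. Hence

$$
\Psi(G^a_{T,j})-\Psi(G_0\otimes\delta_0)=\tilde\varepsilon_\theta+\sum_{h\ge1}\tilde S_hw_\theta^{\otimes2h},
$$

where $\|\tilde S_h\|_{\rm op}\le(2h+1)\beta$ and $\|\tilde\varepsilon_\theta\|^2\le Cc_1/n$. In this proof, $C$ depends on $\beta$ and $R$.

Apply (3) to an arbitrary linear combination of the $s_\theta-t$, and then the Cauchy-Schwarz inequality with weights $2^{-h-1}$, $h\ge0$. This shows that $0\preceq\mathcal K\preceq\bar{\mathcal K}$ as positive semidefinite kernels, where

$$
\bar{\mathcal K}(\theta,\theta')=C\langle\tilde\varepsilon_\theta,\tilde\varepsilon_{\theta'}\rangle+C\sum_{h\ge1}2^h(2h+1)^2\langle w_\theta,w_{\theta'}\rangle^{2h}.
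$$

By the Schur product theorem, the same ordering holds for entrywise powers. Thus $\mathbb E\mathcal K^i\le\mathbb E\bar{\mathcal K}^i$ for all $i$. Moreover,

$$
|\bar{\mathcal K}|\le C\big(c_1/n+\lambda^2\langle T,T'\rangle^2+a^4\mathbf 1_{j=j'}\big).
$$

For small $c_1$, condition 1 and Jensen's inequality give

$$
1+\chi^2\le\mathbb Ee^{n|\bar{\mathcal K}|}\le e^{Cc_1}\beta^{Cc_1^2}\Big(1+\frac2p\big(p^{Cc_1^2}-1\big)\Big).
$$

Since $p^u-1\le up$ for $0\le u\le1$, we can choose $c_1$ so that $\chi^2\le1/9$ for all $p$. The same bound holds with $a=0$. The two averaged laws of the sample are then within total variation distance $1/3$. A selector as in the statement would force a distance of at least $1/2$. □

### C.2 Two clusters

We use a sparse prior with random signs, as in sparse principal component detection (Cai *et al.*, 2015). Form $q-1$ disjoint groups of $g=\lfloor p_1/(q-1)\rfloor$ coordinates among the first $p_1$. Let $\mathcal T$ consist of the vectors with one entry $\pm(q-1)^{-1/2}$ in each group and zeros elsewhere.

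Then $(q-1)\langle T,T'\rangle$ is a sum of $q-1$ independent symmetric variables $\eta$ with $\mathbb E\exp(\eta^2\ln(1+g))=2$. So $\langle T,T'\rangle$ is sub-Gaussian with variance proxy $C/D_1$. Condition 1 holds with $N=cD_1$ and $\beta=2e^{R^2}$.

Take $\lambda=c_1\sqrt{N/n}$, $G_0=\delta_0$ and $G_T=\delta_{\sqrt\lambda T}$. Condition 2 holds with $\varepsilon_T=0$, and all the mixtures belong to $\mathcal G_2$. Under $G^a_{T,j}$ we have $A_1=a\sqrt\lambda\,T$. By Lemma 1,

$$
I_j\ge ca^2\lambda\ge c\sqrt{D_1L}/n .
$$

Lemma 4 gives the lower bound of Theorem 1. It also gives that of Theorem 2 when $D_\infty=D_1$, and when $n$ is bounded, since $D_\infty\le D_1\sqrt n$. □

### C.3 Distributions with prescribed cumulants

A *flattening* of a tensor is the matrix obtained by dividing its legs into two nonempty sets, called inputs and outputs. Let $\|T\|_{\rm fl}$ be the largest operator norm of a flattening of $T$. This norm is invariant under permutations of the legs, so symmetrization does not increase it.

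**Lemma 5.** *For every $M\ge2$ there is $c_M\in(0,1]$ such that the following holds in every dimension $d$. Let $2\le\ell\le M$, and let $B$ be a symmetric tensor of order $\ell$ on $\mathbb R^d$ with $\|B\|_{\rm fl}\le c_M$. There is a centered random vector $\zeta$ whose cumulants of order at most $M$ are those of $\mathcal N(0,I_d)$, except that the $\ell$th is increased by $B$. Its coordinates are polynomials of degree at most $M$ in independent Gaussian variables.*

*Proof.* For symmetric tensors $\Theta_r$ of orders $r=2,\dots,M$, consider independent vectors

$$
\zeta_r=x_1+\dots+x_{r-1}+\Theta_r(x_1,\dots,x_{r-1},\cdot),
$$

where the $x_i$ are independent standard Gaussian vectors, drawn afresh for each $r$. Each $\zeta_r$ is centered.

Expand a cumulant of $\zeta_r$ by multilinearity. By the diagram formula (Peccati and Taqqu, 2011), a joint cumulant of products of centered Gaussian variables is the sum, over the pairings that connect all the products, of the products of covariances. We sort the resulting terms by the number $i$ of copies of $\Theta_r$ that they contain.

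- For $i=0$, the only contribution is $(r-1)I_d$, to the second cumulant.
- For $i=1$, the only contribution is $r!\,\Theta_r$, to the $r$th cumulant.
- For $i\ge2$, each term is a connected network of $i$ copies of $\Theta_r$, contracted along some of their legs. No copy is contracted with itself, since $x_1,\dots,x_{r-1}$ are independent. The last leg of every copy is free.

We claim that such a network has $\|\cdot\|_{\rm fl}$ at most $\|\Theta_r\|_{\rm fl}^i$. Divide its free legs into inputs and outputs. Let $\mathcal I$ and $\mathcal O$ be the sets of copies having an input leg and an output leg respectively. These sets are nonempty and together contain every copy. List first the copies outside $\mathcal O$, by decreasing graph distance to $\mathcal O$. Then list the copies in $\mathcal O$, by increasing distance to $\mathcal I$.

A copy outside $\mathcal O$ has an input leg and a later neighbor. A copy in $\mathcal O$ has an output leg, and either an input leg or an earlier neighbor. In this order, therefore, every copy has at least one incoming leg and one outgoing leg. The flattening of the network is the composition of $i$ maps, each a flattening of $\Theta_r$ tensored with an identity. This proves the claim.

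Cumulants add over independent vectors. Put $\varsigma^2=\sum_r(r-1)$. For $2\le r\le M$, the $r$th cumulant of $\zeta_2+\dots+\zeta_M$ is

$$
\varsigma^2I_d\mathbf 1_{r=2}+r!\,\Theta_r+\mathcal R_r(\Theta).
$$

Here $\mathcal R_r$ is continuous with symmetric values, and $\|\mathcal R_r(\Theta)\|_{\rm fl}\le C_M\delta^2$ whenever $\max_r\|\Theta_r\|_{\rm fl}\le\delta\le1$. The constant $C_M\ge1$ counts pairings and does not depend on $d$.

Take $\delta=1/C_M$ and $c_M=\delta\varsigma^{-M}$. The map

$$
\Theta\mapsto\Big(\frac{\varsigma^\ell B\,\mathbf 1_{r=\ell}-\mathcal R_r(\Theta)}{r!}\Big)_{2\le r\le M}
$$

sends the compact convex set $\{\max_r\|\Theta_r\|_{\rm fl}\le\delta\}$ into itself. By Brouwer's theorem it has a fixed point. For this point, $\zeta=\varsigma^{-1}\sum_r\zeta_r$ has the required cumulants. □

### C.4 An unrestricted number of clusters

Let $n$ be large. The sequence $d_\ell^\ell$ decreases and $q\ge d_k$, so the maximum over $\ell$ in the definition of $D_\infty$ is attained at some $\ell\le k$. Fix this $\ell$ and put

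$$
d=\lfloor q\wedge d_\ell\rfloor-1,\qquad M=12k,\qquad\lambda=c_2\sqrt{d^\ell/n},
$$

where $c_2$ is a small constant chosen last. Since $d_k/2\le d\le d_\ell$,

$$
\lambda\le c_2d^{1-\ell},\qquad d^{-M/2}=O(n^{-2}).\tag{12}
$$

*The prior.* Consider a tensor $T$ of order $\ell$ on $\mathbb R^d$ with independent uniform entries $\pm d^{-\ell/2}$. A random sign matrix of size $u\times u'$ has expected operator norm at most $C(\sqrt u+\sqrt{u'})$ (Vershynin, 2018, Section 4.4). Hence $\mathbb E\|T\|_{\rm fl}\le Cd^{-1/2}$. Also $\|\mathrm{Sym}\,T\|\le1$ and $\mathbb E\|\mathrm{Sym}\,T\|^2\ge1/\ell!$. For a large enough $C$, the symmetric set

$$
\mathcal T=\big\{T:\ \|T\|_{\rm fl}\le Cd^{-1/2},\ \|\mathrm{Sym}\,T\|^2\ge1/(2\,\ell!)\big\}
$$

therefore has probability at least $1/(4\,\ell!)$. Before conditioning on $\mathcal T$, we have $\mathbb E\exp(d^\ell\langle T,T'\rangle^2/4)\le\sqrt2$. So condition 1 of Lemma 4 holds with $N=d^\ell/4$ and a constant $\beta$.

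*The mixing distributions.* For $T\in\mathcal T\cup\{0\}$, apply Lemma 5 with

$$
B=(8\sqrt d/R)^\ell\sqrt\lambda\ \mathrm{Sym}\,T .
$$

This is allowed by (12) when $c_2$ is small. Put $U_T=R\zeta/(8\sqrt d)$. Up to order $M$, its cumulants are those of $\mathcal N\big(0,\frac{R^2}{64d}I_d\big)$, with $\sqrt\lambda\,\mathrm{Sym}\,T$ added at order $\ell$. By the moment-cumulant formula and $\|I_d/d\|\le1$,

$$
\big(\mathbb E\Psi_r(U_T)-\mathbb E\Psi_r(U_0)\big)_{r<M}=\sum_{i\ge1}S_iT^{\otimes i},\qquad\|S_i\|_{\rm op}\le C\lambda^{i/2},\tag{13}
$$

with $C$ independent of $c_2$.

It remains to make $U_T$ bounded and to control its higher moments. Let $\kappa_2,\kappa_4$ be its cumulants of orders 2 and 4, and let $U_T'$ be an independent copy. We have $\|\kappa_2\|_{\rm fl}\le R^2/(32d)$ and $\|\kappa_4\|_{\rm fl}\le C/d^2$. Hence $\mathbb E\|U_T\|^2\le R^2/32$, and

$$
\operatorname{Var}\|U_T\|^2=2\|\kappa_2\|^2+\langle\kappa_4,I_d\otimes I_d\rangle\le C/d,\qquad\mathbb E\langle U_T,U_T'\rangle^2=\|\kappa_2\|^2\le C/d .
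$$

A polynomial $f$ of degree $m$ in Gaussian variables satisfies $\|f\|_{L^r}\le(r-1)^{m/2}\|f\|_{L^2}$ for $r\ge2$ (Janson, 1997, Chapter 5). Consequently each moment of $\|U_T\|$ is bounded, $\mathbb P(\|U_T\|>R/4)$ decays faster than any power of $d$, and $\mathbb E|\langle U_T,U_T'\rangle|^M\le Cd^{-M/2}$.

Replace $U_T$ by zero on $\{\|U_T\|>R/4\}$, round it finely to finitely many values in the same ball, and subtract the mean. The resulting vector $\tilde U_T$ is centered, finitely supported and bounded by $R/2$. In every fixed $L^r$, its distance to $U_T$ decays faster than any power of $d$. So (13) holds for $\tilde U_T$ up to an error $O(1/n)$. For the higher orders, (12) gives

$$
\sum_{r\ge M}\|\mathbb E\Psi_r(\tilde U_T)\|^2=\sum_{r\ge M}\frac{\mathbb E\langle\tilde U_T,\tilde U_T'\rangle^r}{r!}\le e^{R^2}\,\mathbb E|\langle\tilde U_T,\tilde U_T'\rangle|^M=O(n^{-2}).
$$

Finally, let $G_T$ be the equal mixture of the law of $\tilde U_T$ and the uniform law on the two points $\pm\frac{R}{2\sqrt d}(1,\dots,1)\in\mathbb R^d$. Condition 2 of Lemma 4 holds with $\|\varepsilon_T\|=O(1/n)$ and with $\beta$ independent of $c_2$. We now choose $c_2$ small enough for that lemma to apply.

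*Conclusion.* The distributions $G^0_{T,j}$ and $G^a_{T,j}$ are finitely supported members of $\mathcal G_\infty$, since $d+1\le q$. Under $G^a_{T,j}$, variable $j$ has

$$
A_\ell=\frac a2\Big(\sqrt{\lambda/\ell!}\ \mathrm{Sym}\,T+O(1/n)\Big).
$$

As $\sqrt\lambda\ge cn^{-1/4}$, Lemma 1 gives

$$
I_j\ge ca^2\lambda\ge c\,\frac{\sqrt{(q\wedge d_\ell)^\ell\,L}}n .
$$

Together with Lemma 4 and Appendix C.2, this proves the lower bound of Theorem 2.

For the statement on exact recovery, consider two distinct coordinates $i,i'\le d$. Under both hypotheses, averaging over $\pm T$ removes the term linear in $T$ from their covariance. This covariance is therefore $R^2/(8d)$, up to an error matrix of norm $O(1/n)$. Lemma 1 at order one gives $I_i\ge c/d\ge ca^2\lambda$, by (12). All the relevant variables thus have relevance at least $ca^2\lambda$ under both hypotheses, and Lemma 4 rules out exact recovery at this level. □
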